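\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Counting file dialects across independent parsers: the growth rate of monotonic decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the number of file dialects grows when independent parsers are pooled.
Dialects are modeled as the terms of a monotonic decomposition of a nonnegative function on a finite partially ordered set.
The least number of terms is not multiplicative under products.
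We show that its growth is governed by a multiplicative invariant, computed by a convex program on a single factor.
For $n$ factors of bounded size, the invariant gives the least number of terms within a factor $e^{O(\sqrt n)}$.
We also find the exact growth rate for every finite mixture of strictly positive i.i.d.\ models.

As a consequence, $n$ independent messages of probability $p\in(1/2,1)$ require $(3-1/p)^n$ terms, up to a factor $O(n^3)$, whereas bottom-up greedy decomposition uses $2^n$.
Negating the frequent messages removes this growth, but we exhibit a two-component mixture for which no choice of negations does.
\end{abstract}

\section{Introduction}

An analyst who runs parsers over a corpus sees each file through the messages that it triggers.
Robinson, Altman, Lam, and Li \cite{RALL} organize such data into \emph{dialects}.
They write the distribution of message patterns as a sum of terms, each of which starts at a set of required messages and decreases as further messages are added.
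The number of terms in this \emph{monotonic decomposition} is the number of cases that the analyst must study.

The method draws on many parsers at once: eleven for the PDF data in \cite{RALL}, and six for the NITF data.
How does the number of dialects respond when parsers are pooled?
If the parsers behave independently, one might expect their dialect counts to multiply.
This already fails for two parsers with one message each, and the saving compounds exponentially.
We determine the factor that each parser contributes in the long run.
It need not be an integer, or even a rational number.

\subsection{Contributions}

Write $\mu(f)$ for the least number of terms in a monotonic decomposition of $f$.
Definition \ref{def:rho} introduces a number $\rho(f)$, the value of an explicit convex program.
Our main result, Theorem \ref{thm:product}, implies that
\begin{equation*}
\lim_{n\to\infty}\mu(f^{\otimes n})^{1/n}=\rho(f)
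\end{equation*}
for every nonzero nonnegative function on every finite partially ordered set (poset).
It also covers unequal factors, with an error that depends only on their number and size.

Theorem \ref{thm:round} concerns arbitrary nonnegative functions on a product of $n$ posets of bounded size, such as the power set of $n$ messages.
It shows that a linear program determines $\mu$ within a factor $O(n^3)$.
Theorem \ref{thm:mixture} gives the growth rate for finite mixtures of strictly positive i.i.d.\ models.

The model in \cite{RALL} assumes that optional messages have probability below $1/2$, and the NITF analysis there negates the messages that occur too often.
Section \ref{sec:worked} computes the cost of violating this assumption, and shows that negation cannot always avoid it.

\subsection{Limitations}

We count terms in exact, real-valued decompositions of a known distribution, and we do not treat sampling error.
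As in the methodology of \cite{RALL}, a term must be monotonic but need not have independent messages.
Our constructions operate on the whole product poset, which is exponentially large in $n$.
We do not know whether the factor $e^{O(\sqrt n)}$ in Theorem \ref{thm:product} can always be made polynomial.

\subsection{Related work}

Monotonic decompositions were introduced in \cite{RALL}, building on the independent message model of \cite{RLAH}.
The appendix of \cite{RALL} studies minimality in a refinement order.
We minimize the number of terms instead, and use no result from that appendix.
A topological relative of $\mu$ is the unimodal category \cite{BG}, which is NP-hard to compute on graphs \cite{AB}.
We know of no earlier study of $\mu$ under products.

The model for our result is the theorem that covering numbers of powers of a hypergraph grow at the rate of the fractional covering number \cite{MP,Lovasz}.
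A cover may overshoot, while a decomposition must sum to $f$ exactly.
Example \ref{eg:irrational} shows that this changes the answer.

The corresponding exact problem for matrices is the asymptotic nonnegative rank.
It has a dual description through asymptotic spectra \cite{CLT}, but we know of no formula for it involving a single factor.
Such formulas are known for two relaxations.
Allowing small error leads to Wyner's common information \cite{Wyner,BJLP}.
Measuring the entropy of the terms, in place of their number, leads to the exact common information \cite{KLE,YT}, whose formula was recently established by Yu \cite{Yu}.
For monotonic terms we need neither relaxation.

We borrow several ideas from that literature.
Our lower bound for products follows the pattern of Wyner's converse.
As in \cite{YT}, our formula adds to a mutual information a penalty for the least likely point that a term must contain, and our upper bound truncates a product decomposition before sampling from it.
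In \cite{KLE,YT} the remaining error is split off and described separately, which is cheap in entropy but may take many terms.
The step particular to our setting is Lemma \ref{lem:steep}, which makes the terms decrease strictly so that they can absorb the error themselves.

Finally, $3-1/p=2-1/\lambda$ when $\lambda=p/(1-p)$.
The latter is the base in the running time of monotone local search \cite{FGLS}, where it arises from a closely related covering problem.

\section{Statistical model of pooled parsers}
\label{sec:model}

Throughout, $P$ is a finite poset, for instance the message patterns of one parser ordered by inclusion.
The function $f:P\to[0,\infty)$ to be decomposed is not identically zero.
We write $U_y=\{x\in P:x\ge y\}$.
Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

\begin{definition}[after {\cite[Def.~2]{RALL}}]
A \emph{term rooted at} $y$ is a function $g:P\to[0,\infty)$ that vanishes outside $U_y$ and satisfies $g(x)\ge g(x')$ whenever $y\le x\le x'$.
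A \emph{monotonic decomposition} of $f$ is a finite family of terms with sum $f$.
The least size of such a family is $\mu(f)$.
\end{definition}

Terms with a common root are closed under sums, nonnegative multiples, and pointwise minima.
After merging terms, we may therefore index a decomposition as $(g_y)_{y\in P}$, with zero terms allowed.
Point masses are terms, so $\mu(f)\le|P|$.

Independent parsers give the function
\begin{equation*}
(f_1\otimes\dots\otimes f_n)(x)=f_1(x_1)\dotsm f_n(x_n)
\end{equation*}
on $P_1\times\dots\times P_n$, ordered coordinatewise.
A product of terms is a term, so $\mu$ is submultiplicative.

\begin{example}
\label{eg:small}
Let $f(0)=2$ and $f(1)=3$ on the chain $0<1$, so that $\mu(f)=2$.
Listing values at $00,10,01,11$, we have
\begin{equation*}
\begin{aligned}
f\otimes f&=(4,6,6,9)\\
&=(4,0,0,0)+(0,6,0,4)+(0,0,6,5).
\end{aligned}
\end{equation*}
Two independent parsers with two dialects each can thus be described by three dialects.
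\end{example}

\subsection{The amortized number of dialects}

For $y\le x$ let
\begin{equation*}
m_f(y,x)=\min\{f(z):y\le z\le x\},
\end{equation*}
and let $m_f(y,x)=0$ otherwise.
Then $m_f(y,\cdot)$ is the largest term rooted at $y$ that lies below $f$; compare \cite[Lem.~3]{RALL}.
If $F=f_1\otimes\dots\otimes f_n$, then $m_F(y,x)=\prod_i m_{f_i}(y_i,x_i)$.

\begin{definition}
\label{def:rho}
A pair $(g,t)$ is \emph{feasible} if $g=(g_y)_{y\in P}$ is a monotonic decomposition of $f$, each $t_y\ge0$, and
\begin{equation}
\label{eq:feasible}
\sum_{y\in P}g_y(x)\log\frac{g_y(x)}{t_y\,m_f(y,x)}\le0\quad\text{for all }x\in P.
\end{equation}
Here $0\log(0/c)=0$ for $c\ge0$, and $a\log(a/0)=\infty$ for $a>0$.
The \emph{amortized number of dialects} $\rho(f)$ is the minimum of $\sum_yt_y$ over feasible pairs.
\end{definition}

The left side of \eqref{eq:feasible} is convex and lower semicontinuous in $(g,t)$.
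So this is a convex program in $O(|P|^2)$ variables, and its minimum is attained.

We will also use a linear relaxation of $\mu$.
If $h=(h_j)$ is a family of terms vanishing outside $\supp f$, define its \emph{weight} by
\begin{equation*}
\|h\|_f=\sum_j\max_{x\in\supp f}\frac{h_j(x)}{f(x)}.
\end{equation*}
Let $\mu^*(f)$ be the least weight of a monotonic decomposition of $f$.
Merging terms does not increase weight, so $\mu^*$ is the value of a linear program.
Weights multiply under products, so $\mu^*$ is submultiplicative.

\begin{lemma}
\label{lem:basic}
Every feasible pair satisfies
\begin{equation}
\label{eq:cover}
\sum_yt_y\,m_f(y,x)\ge f(x)\quad\text{for all }x\in P.
\end{equation}
Moreover, $1\le\rho(f)\le\mu^*(f)\le\mu(f)$.
\end{lemma}
\begin{proof}
The log-sum inequality turns \eqref{eq:feasible} into \eqref{eq:cover}.
Since $m_f(y,x)\le f(x)$, this gives $\rho(f)\ge1$.
For any decomposition, put $t_y=\max_{\supp f}g_y/f\le1$.
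Then $g_y\le t_ym_f(y,\cdot)$, so $(g,t)$ is feasible.
\end{proof}

\begin{theorem}
\label{thm:product}
There is an absolute constant $C$ with the following property.
If $f_1,\dots,f_n$ are nonzero nonnegative functions on posets of size at most $d$, where $d\ge2$, then $F=f_1\otimes\dots\otimes f_n$ satisfies
\begin{equation*}
\prod_{i=1}^n\rho(f_i)\le\mu(F)\le e^{Cd\sqrt{n\log d}}\prod_{i=1}^n\rho(f_i).
\end{equation*}
\end{theorem}

The next result does not assume independence.

\begin{theorem}
\label{thm:round}
Let $F$ be a nonzero nonnegative function on a product of $n$ posets of size at most $d$, where $d\ge2$.
Then
\begin{equation*}
\mu^*(F)\le\mu(F)\le600\,n^3d^4(\log d)\,\mu^*(F).
\end{equation*}
\end{theorem}

Both theorems are proved in Section \ref{sec:method}.

\subsection{Conditionally independent mixtures}

A decomposition assigns a random root to each $x\in\supp f$, through the channel $V(y|x)=g_y(x)/f(x)$.
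Let $\W(f)$ be the polytope of all channels that arise in this way.
We write $Q\times V$ for the law of $(Y,X)$ when $X\sim Q$ and $Y\sim V(\cdot|X)$.

Now let $f_1,\dots,f_k$ be distinct, strictly positive probability distributions on a single poset $P$.
For a distribution $Q$ on $P$, put
\begin{equation*}
\phi_a(Q)=\sum_uQ(u)\log f_a(u),\qquad\phi=\max_a\phi_a.
\end{equation*}
The set $C_a=\{Q:\phi_a(Q)=\phi(Q)\}$ consists of the empirical distributions best explained by component $a$.
Suppose $\pi$ is the law of a pair $(Y,X)$ with $Y\le X$.
Let $b(\pi)$ be the minimum of $\phi(\text{law of }M)$ over all jointly distributed $M$ with $Y\le M\le X$, and let
\begin{equation*}
\Gamma(\pi)=I(X;Y)+\phi(\pi_X)-b(\pi).
\end{equation*}

\begin{theorem}
\label{thm:mixture}
For such $f_1,\dots,f_k$ and fixed weights $w_a>0$, let $F_n=\sum_aw_af_a^{\otimes n}$.
Then $\frac1n\log\mu(F_n)$ converges to
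\begin{equation*}
R=\max_a\ \max_{Q\in C_a}\ \min_{V\in\W(f_a)}\Gamma(Q\times V).
\end{equation*}
\end{theorem}

The proof is in the Appendix.
One consequence is that the other components cannot conceal a component that fails to decrease.

\begin{corollary}
In the setting of Theorem \ref{thm:mixture}, if $P$ has a least element and every $f_a$ is nonincreasing, then $\mu(F_n)=1$ for all $n$.
Otherwise $\mu(F_n)$ grows exponentially.
\end{corollary}
\begin{proof}
In the first case $F_n$ is itself a term.
Conversely, suppose $R\le0$.
Taking $M=X$ shows that $\Gamma\ge I(X;Y)$, and Gibbs' inequality gives $f_a\in C_a$.
So for each $a$, some $V\in\W(f_a)$ makes $Y$ independent of $X\sim f_a$.
Every possible value of $Y$ then lies below every element of $P$.
Hence $P$ has a least element, and $f_a$ is a term rooted there.
\end{proof}

\section{Results for specific message models}
\label{sec:worked}

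We first apply Theorems \ref{thm:product} and \ref{thm:round} in cases where $\rho$ has a closed form.

\subsection{Message counts}

A parser that reports how many times a message occurred gives a function on a chain $0<1<\dots<r$.

\begin{proposition}
\label{prop:chain}
Suppose $f$ is positive on this chain, nondecreasing up to $c$, and nonincreasing from $c$ on.
Then
\begin{equation*}
\rho(f)=\mu^*(f)=1+\sum_{j=1}^c\Bigl(1-\frac{f(j-1)}{f(j)}\Bigr).
\end{equation*}
\end{proposition}
\begin{proof}
Put $f(-1)=0$.
For $0\le j\le c$ and $x\ge j$, let
\begin{equation*}
g_j(x)=\bigl(f(j)-f(j-1)\bigr)\frac{f(\max\{x,c\})}{f(c)}.
\end{equation*}
These terms sum to $f$, and their weight is the stated value.

Conversely, let $(g,t)$ be feasible.
For $x\le c$, inequality \eqref{eq:cover} says that $T_x=\sum_{y\le x}t_yf(y)\ge f(x)$.
Summation by parts gives
\begin{equation*}
\sum_{y\le c}t_y=\frac{T_c}{f(c)}+\sum_{x<c}T_x\Bigl(\frac1{f(x)}-\frac1{f(x+1)}\Bigr).
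\end{equation*}
Each $T_x$ has a nonnegative coefficient, so replacing it by $f(x)$ gives the matching lower bound.
\end{proof}

With two peaks, the logarithms in \eqref{eq:feasible} begin to matter.

\begin{example}
\label{eg:irrational}
For $f=(1,3,1,3)$ on the chain $0<1<2<3$,
\begin{equation*}
\rho(f)=\frac53+\frac2{\sqrt{15}}\approx2.183.
\end{equation*}
For the upper bound, take $t=(1,\frac23,0,\frac2{\sqrt{15}})$, $g_2=0$, and
\begin{gather*}
g_0=(1,1,\tfrac35,\tfrac35),\quad g_1=(0,2,\tfrac25,\tfrac25),\\
g_3=(0,0,0,2).
\end{gather*}
The four sums in \eqref{eq:feasible} are $0$, $0$, $\log\frac35$, and $0$.

For the lower bound, let $(g,t)$ be feasible.
Inequality \eqref{eq:cover} at $0$ and $1$ gives $s=t_0+t_1+t_2\ge5/3$.
Monotonicity gives $a=\sum_{y\le2}g_y(3)\le f(2)=1$, and hence $t_3>0$.
By \eqref{eq:feasible} at $3$ and the log-sum inequality,
\begin{equation*}
a\log\frac as+(3-a)\log\frac{3-a}{3t_3}\le0.
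\end{equation*}
If $3t_3\le2s$, the left side is decreasing in $a\in[0,1]$.
The inequality then holds at $a=1$, which gives $t_3\ge2/(3\sqrt s)$.
If $3t_3>2s$, the same bound is immediate.
Since $s+2/(3\sqrt s)$ increases for $s\ge1$, the claim follows.

Neither of the two linear relaxations gives this value.
The covering constraints \eqref{eq:cover} alone admit $t=(1,\frac23,0,\frac49)$, with sum $19/9<\rho(f)$.
On the other side, every decomposition has $g_0(0)=1$, $g_1(1)\ge2$, and $g_3(3)\ge2$, so $\mu^*(f)\ge7/3>\rho(f)$.
\end{example}

\subsection{Frequent messages}

Let $B_p=(1-p,p)$ be the distribution of one Boolean message.

\begin{corollary}
\label{cor:boolean}
Let $F=B_{p_1}\otimes\dots\otimes B_{p_n}$ with $0<p_i<1$.
Then
\begin{equation*}
\prod_{p_i>1/2}\Bigl(3-\frac1{p_i}\Bigr)\le\mu(F)\le7000\,n^3\prod_{p_i>1/2}\Bigl(3-\frac1{p_i}\Bigr).
\end{equation*}
\end{corollary}
\begin{proof}
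By Proposition \ref{prop:chain}, $\rho(B_p)=\mu^*(B_p)=\max\{1,3-1/p\}$.
Theorem \ref{thm:product} gives the lower bound.
Theorem \ref{thm:round} and submultiplicativity of $\mu^*$ give the upper bound.
\end{proof}

Compare the bottom-up form of the greedy procedure, described in the proof of \cite[Thm.~1]{RALL}.
It visits the elements in an order compatible with the poset.
At each $y$, it subtracts the largest term rooted at $y$ that fits under the residual.

\begin{proposition}
If $1/2<p<1$, the bottom-up procedure returns $2^n$ nonzero terms on $B_p^{\otimes n}$, however ties are broken.
\end{proposition}
\begin{proof}
Let $\lambda=p/(1-p)$, and let $|x|$ be the number of ones in $x$.
Up to scale, the function is
\begin{equation*}
\lambda^{|x|}=\sum_y(\lambda-1)^{|y|}1_{U_y}(x).
\end{equation*}
Suppose inductively that the residual is the part of this sum indexed by unvisited elements.
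This residual is nondecreasing, and it equals $(\lambda-1)^{|y|}>0$ at the next element $y$.
The procedure therefore subtracts exactly the summand indexed by $y$.
\end{proof}

At $p=2/3$ the optimum is $(3/2)^n$ up to a polynomial factor.
At $p=1/2+1/n$ with $n\ge3$ we have $(3-1/p)^n\le e^4$, so $O(n^3)$ terms suffice where this procedure uses $2^n$.

\subsection{Negated messages}

For a single product distribution, negating every frequent message reduces $\mu$ to $1$.
In a mixture, a message may be frequent in one component and rare in another.

\begin{proposition}
Let $n$ be even, $1/2<p<1$, and $\beta=3-1/p$.
Let $F^D$ be obtained from $\frac12B_p^{\otimes n}+\frac12B_{1-p}^{\otimes n}$ by negating the messages in a set $D$.
Then
\begin{equation*}
\tfrac12\beta^{n/2}\le\min_D\mu(F^D)\le14000\,n^3\beta^{n/2}.
\end{equation*}
\end{proposition}
\begin{proof}
For the upper bound, negate half of the messages and apply Corollary \ref{cor:boolean} to each component.

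For any $D$, one component has at least $n/2$ messages of probability $p$.
Leave $n/2$ of these free, and fix every other message at its more likely value under that component.
On the resulting subcube, $F^D$ is proportional to $G(x)=\lambda^{|x|}+\lambda^{-|x|}$, where $\lambda=p/(1-p)$.
Terms restrict to terms on a subcube, so $\mu(F^D)\ge\mu(G)$.

Let $\mathcal R$ be the set of roots in a decomposition of $G$.
The term rooted at $y$ is at most $G(y)\le2\lambda^{|y|}$, so
\begin{equation*}
1\le2\sum_{y\in\mathcal R}1_{U_y}(x)\lambda^{|y|-|x|}\quad\text{for all }x.
\end{equation*}
Average over $x\sim B_\kappa^{\otimes n/2}$ with $\kappa=1/\beta$.
Since $1-\kappa+\kappa/\lambda=\kappa$, every summand has mean $\kappa^{n/2}$.
Thus $|\mathcal R|\ge\beta^{n/2}/2$.
\end{proof}

\section{Detailed methodology}
\label{sec:method}

The lower bound in Theorem \ref{thm:product} comes from multiplicativity of $\rho$.
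For the upper bound, we build a family of small weight whose sum is roughly $F$, correct the sum, and then sample the terms.

\subsection{Multiplicativity}

For a distribution $Q$ on $\supp f$ and $V\in\W(f)$, let $(Y,X)\sim Q\times V$ and define
\begin{equation*}
J_f(Q,V)=I(X;Y)+\E\log\frac{f(X)}{m_f(Y,X)}.
\end{equation*}
If $m_f(y,x)=0$, then $V(y|x)=0$ for every $V\in\W(f)$.
We omit such pairs, so $J_f$ is finite and continuous.

\begin{lemma}
\label{lem:minimax}
$\displaystyle\log\rho(f)=\max_Q\min_{V\in\W(f)}J_f(Q,V)$.
\end{lemma}
\begin{proof}
Increasing $t$ preserves feasibility, so we may take an infimum over strictly positive $t$.
Write $t=Tq$, where $q$ is a probability distribution.
For $x\in\supp f$, constraint \eqref{eq:feasible} becomes
\begin{equation*}
\Lambda_x(V,q):=\sum_yV(y|x)\log\frac{V(y|x)f(x)}{q(y)m_f(y,x)}\le\log T.
\end{equation*}
Therefore $\log\rho(f)=\inf_{V,q}\max_Q\sum_xQ(x)\Lambda_x(V,q)$.
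This sum is continuous, convex in $(V,q)$, and linear in $Q$, which ranges over a compact convex set.
The minimax theorem \cite{Sion} allows us to exchange the infimum and the maximum.
For fixed $Q$ and $V$, the sum equals $J_f(Q,V)$ plus the relative entropy of the law of $Y$ from $q$.
Its infimum over $q$ is thus $J_f(Q,V)$.
\end{proof}

\begin{lemma}
\label{lem:mult}
If $F=f_1\otimes\dots\otimes f_n$, then $\rho(F)=\prod_i\rho(f_i)$.
\end{lemma}
\begin{proof}
A product of feasible pairs is feasible, because the logarithm in \eqref{eq:feasible} splits over the factors.
So $\rho(F)\le\prod_i\rho(f_i)$.

For the converse, let $Q_i$ attain the maximum in Lemma \ref{lem:minimax} for $f_i$, and let $Q=Q_1\otimes\dots\otimes Q_n$.
Take any decomposition $(g_y)$ of $F$, with channel $V$, and let $(Y,X)\sim Q\times V$.
Define
\begin{equation*}
g^i_v(u)=\sum_{y:\,y_i=v}\ \sum_{x:\,x_i=u}g_y(x)\prod_{j\ne i}\frac{Q_j(x_j)}{f_j(x_j)},
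\end{equation*}
where $x_j$ ranges over $\supp f_j$ for $j\ne i$.
With the other coordinates fixed, $g_y$ is a term in $x_i$ rooted at $y_i$.
Hence $g^i_v$ is a term rooted at $v$.
Also $\sum_vg^i_v=f_i$.
This decomposition has a channel $V_i\in\W(f_i)$, and $(Y_i,X_i)\sim Q_i\times V_i$.

The $X_i$ are independent, so
\begin{equation*}
I(X;Y)=\sum_iH(X_i)-H(X|Y)\ge\sum_iI(X_i;Y_i).
\end{equation*}
Since $F$ and $m_F$ both factor,
\begin{equation*}
J_F(Q,V)\ge\sum_iJ_{f_i}(Q_i,V_i)\ge\sum_i\log\rho(f_i).
\end{equation*}
This holds for all $V\in\W(F)$, and Lemma \ref{lem:minimax} completes the proof.
\end{proof}

\subsection{Correcting an inexact sum}

In this subsection, $F$ is any nonzero nonnegative function on $P_1\times\dots\times P_n$, where $|P_i|\le d$.
All terms vanish outside $\supp F$.

If a family sums to $ZF$, we would like to divide every term by $Z$.
This can destroy monotonicity, however close $Z$ is to $1$, unless the terms decrease strictly.

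\begin{definition}
Let $\delta>0$.
A term $g$ rooted at $y$ is \emph{$\delta$-steep} if $g(x')\le e^{-\delta}g(x)$ whenever $y\le x<x'$.
A positive function $A$ on $\supp F$ is \emph{$\delta$-slow} if $|\log A(x)-\log A(x')|\le\delta$ whenever $x,x'\in\supp F$ differ in one coordinate.
\end{definition}

\begin{lemma}
\label{lem:slow}
If $g$ is $\delta$-steep and $A$ is $\delta$-slow, then $Ag$, extended by zero, is a term with the same root as $g$.
\end{lemma}
\begin{proof}
Let $y$ be the root, and let $y\le x<x'$ with $g(x')>0$.
Move from $x$ to $x'$ one coordinate at a time.
All points visited lie in $\supp g\subseteq\supp F$.
Each step multiplies $g$ by at most $e^{-\delta}$ and $A$ by at most $e^\delta$.
\end{proof}

\begin{lemma}
\label{lem:steep}
For every family of terms $h$ and every $\delta>0$, there is a family of $\delta$-steep terms with the same sum and with weight at most $e^{\delta nd^2}\|h\|_F$.
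\end{lemma}
\begin{proof}
Let $r_i(u)$ be the number of elements strictly below $u$ in $P_i$.
For $S\subseteq\{1,\dots,n\}$ and $z\in\prod_{i\in S}P_i$, define
\begin{equation*}
\chi_{S,z}(x)=1_{\{x_S=z\}}\prod_{i\in S}\bigl(1-e^{-\delta r_i(z_i)}\bigr)\prod_{i\notin S}e^{-\delta r_i(x_i)}.
\end{equation*}
Expanding a product over $i$ shows that $\sum_{S,z}\chi_{S,z}=1$, and that
\begin{equation*}
\sum_{S,z}\max\chi_{S,z}\le\prod_i\Bigl(1+\delta\sum_{u\in P_i}r_i(u)\Bigr)\le e^{\delta nd^2}.
\end{equation*}
Replace each term $g$ of $h$ by the nonzero functions among the $g\chi_{S,z}$.
The new family has the required sum and weight.

It remains to see that $g\chi_{S,z}$ is a $\delta$-steep term.
Let $y$ be the root of $g$.
Since $g\chi_{S,z}\ne0$, we have $z\ge y_S$.
Let $y'\ge y$ agree with $z$ on $S$ and with $y$ elsewhere.
Then $g\chi_{S,z}$ vanishes outside $U_{y'}$.
Suppose $y'\le x<x'$.
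If $x'_S\ne z$, the value at $x'$ is zero.
Otherwise $x_S=x'_S=z$, and $x_i<x'_i$ for some $i\notin S$.
In that case $\chi_{S,z}(x')\le e^{-\delta}\chi_{S,z}(x)$ and $g(x')\le g(x)$.
\end{proof}

\begin{corollary}
\label{cor:repair}
If a family of terms $h$ sums to $ZF$, where $Z\ge1/2$ is $\delta$-slow, then $\mu^*(F)\le2e^{\delta nd^2}\|h\|_F$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:steep}, and then Lemma \ref{lem:slow} with $A=1/Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
The lower bound is in Lemma \ref{lem:basic}.
For the upper bound, put
\begin{equation*}
\delta=\frac1{nd^2},\qquad\epsilon=\frac\delta3,\qquad K=\frac{3\log(8d^n)}{\epsilon^2}.
\end{equation*}
Lemma \ref{lem:steep} gives a decomposition of $F$ into nonzero $\delta$-steep terms $h_j$ such that the numbers $t_j=\max_{\supp F}h_j/F$ sum to at most $e\mu^*(F)$.
Keep each term independently with probability $q_j=\min\{1,Kt_j\}$.
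For $x\in\supp F$, let
\begin{equation*}
Z(x)=\sum_{j\text{ kept}}\frac{h_j(x)}{q_jF(x)}.
\end{equation*}
This has mean $1$.
Summands with $q_j=1$ are constant and the others lie in $[0,1/K]$, so the variance is at most $1/K$.
Bernstein's inequality gives
\begin{equation*}
\Pr(|Z(x)-1|>\epsilon)\le2e^{-K\epsilon^2/3}=\frac1{4d^n}.
\end{equation*}
By a union bound and Markov's inequality, some outcome has $|Z-1|\le\epsilon$ everywhere and keeps at most $2eK\mu^*(F)$ terms.

For this outcome $Z$ is $\delta$-slow, because $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$.
By Lemma \ref{lem:slow}, the kept functions $h_j/(q_jZ)$ are terms, and they sum to $F$.
Finally, $\log(8d^n)\le4n\log d$, so $2eK\le216e\,n^3d^4\log d$, and $216e<600$.
\end{proof}

\subsection{Truncating a product decomposition}

Constraint \eqref{eq:feasible} says that $g_y\le t_ym_f(y,\cdot)$ holds on average, on a logarithmic scale.
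In a long product it will nearly hold for most of the mass.
The next lemma makes this uniform over all factors.

\begin{lemma}
\label{lem:moment}
Let $|P|\le d$, let $(g,t)$ attain $\rho(f)$, and put $s_v=t_v+\eta$, where $0<\eta\le1$.
For $u\in\supp f$, choose $Y=v$ with probability $g_v(u)/f(u)$, and let
\begin{equation*}
\ell=\log\frac{g_Y(u)}{s_Y\,m_f(Y,u)}.
\end{equation*}
Then $\E e^{\eta\ell}\le1+2d\eta^2$ and $\E|\ell|\le2\log(1+2d)$.
\end{lemma}
\begin{proof}
From $g_v(u)\le m_f(v,u)\le f(u)$ we obtain
\begin{equation*}
e^\ell\le\frac1{s_Y}\le\frac1\eta,\qquad\E e^{-\ell}\le\sum_vs_v\le2d.
\end{equation*}
Feasibility and the inequality $\log(s/t)\ge1-t/s$ give
\begin{equation*}
\E\ell\le-\E\log(s_Y/t_Y)\le-\eta\,\E[1/s_Y].
\end{equation*}
Now $\eta\ell\le1$ and $\ell^2\le e^{|\ell|}\le1/s_Y+e^{-\ell}$.
Using $e^r\le1+r+r^2$ for $r\le1$, we find
\begin{equation*}
\E e^{\eta\ell}\le1-\eta^2\E[1/s_Y]+\eta^2\bigl(\E[1/s_Y]+2d\bigr),
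\end{equation*}
which is the first claim.
For the second, let $\ell_-=\max\{0,-\ell\}$.
Since $\E\ell\le0$, Jensen's inequality gives
\begin{equation*}
\E|\ell|\le2\E\ell_-\le2\log\E e^{\ell_-}\le2\log(1+2d).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
The lower bound follows from Lemmas \ref{lem:basic} and \ref{lem:mult}.
For the upper bound, put
\begin{equation*}
\gamma=\log(1+2d),\qquad\eta=\frac1{\sqrt{dn}},\qquad L=3d\sqrt{\gamma n}.
\end{equation*}
Let $(g^i,t^i)$ attain $\rho(f_i)$.
Put $g_y(x)=\prod_ig^i_{y_i}(x_i)$ and $s_y=\prod_i(t^i_{y_i}+\eta)$, and define
\begin{equation*}
h_y(x)=\frac1L\int_L^{2L}\min\bigl\{g_y(x),\,e^\tau s_ym_F(y,x)\bigr\}\,d\tau.
\end{equation*}
Both entries of the minimum are terms rooted at $y$, so $h_y$ is one too.
Since $h_y\le e^{2L}s_yF$ and $\rho(f_i)\ge1$,
\begin{equation}
\label{eq:weight}
\|h\|_F\le e^{2L+\eta dn}\prod_i\rho(f_i).
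\end{equation}

For $x\in\supp F$, let $Z(x)=\sum_yh_y(x)/F(x)$.
Let $\ell_1,\dots,\ell_n$ be independent, where $\ell_i$ is the variable of Lemma \ref{lem:moment} for $f_i$ at $x_i$.
Then $Z(x)=\E\psi(\ell_1+\dots+\ell_n)$, where
\begin{equation*}
\psi(\sigma)=\frac1L\int_{L-\sigma}^{2L-\sigma}\min\{1,e^\tau\}\,d\tau.
\end{equation*}
The function $\psi$ is nonnegative and $(1/L)$-Lipschitz, and it equals $1$ for $\sigma\le L$.
Because $\eta L\ge3$, Lemma \ref{lem:moment} and Markov's inequality give
\begin{equation*}
\Pr\Bigl(\sum_i\ell_i>L\Bigr)\le e^{2dn\eta^2-\eta L}\le e^{-1}.
\end{equation*}
Hence $Z\ge1/2$.

Changing one coordinate of $x$ within $\supp F$ replaces one $\ell_i$ by a variable $\ell_i'$ and leaves the others alone.
This changes $Z$ by at most $(\E|\ell_i|+\E|\ell_i'|)/L\le4\gamma/L$.
So $Z$ is $(8\gamma/L)$-slow.
Corollary \ref{cor:repair} and \eqref{eq:weight} now give
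\begin{equation*}
\begin{aligned}
\mu^*(F)&\le2\exp\Bigl(\frac{8\gamma nd^2}L+2L+\sqrt{dn}\Bigr)\prod_i\rho(f_i)\\
&\le2e^{10d\sqrt{\gamma n}}\prod_i\rho(f_i).
\end{aligned}
\end{equation*}
Apply Theorem \ref{thm:round}, and absorb its polynomial factor into the constant $C$.
\end{proof}

\section{Conclusion}

When many independent parsers of bounded size are pooled, each multiplies the least number of dialects by $\rho(f)$, up to a subexponential total error.
This factor can be computed from that parser's data alone.
For a Boolean message of probability $p\in(1/2,1)$ it is $3-1/p$, which measures the cost of leaving the model of \cite{RALL}.

If $\rho=\mu^*$ for every factor, Theorem \ref{thm:round} makes the total error polynomial.
Whether the same holds when $\rho<\mu^*$, as in Example \ref{eg:irrational}, remains open.

\begin{thebibliography}{15}

\bibitem{RALL}
M.~Robinson, T.~Altman, D.~Lam, and L.~W. Li, ``Unsupervised clustering of file dialects according to monotonic decompositions of mixtures,'' arXiv:2304.09082, 2023.

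\bibitem{RLAH}
M.~Robinson, L.~W. Li, C.~Anderson, and S.~Huntsman, ``Statistical detection of format dialects using the weighted Dowker complex,'' in \emph{IEEE Security and Privacy Workshops}, 2022, pp. 98--112.

\bibitem{BG}
Y.~Baryshnikov and R.~Ghrist, ``Unimodal category and topological statistics,'' in \emph{Proc. NOLTA}, 2011.

\bibitem{AB}
M.~Assif P~K and Y.~Baryshnikov, ``Minimal unimodal decomposition is NP-hard on graphs,'' arXiv:2510.05944, 2025.

\bibitem{MP}
R.~J. McEliece and E.~C. Posner, ``Hide and seek, data storage, and entropy,'' \emph{Ann. Math. Statist.}, vol.~42, pp. 1706--1716, 1971.

\bibitem{Lovasz}
L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, pp. 383--390, 1975.

\bibitem{CLT}
Y.~M. Chee, Q.-T. Le, and H.~Ta, ``On the asymptotic nonnegative rank of matrices and its applications in information theory,'' arXiv:2308.07187, 2023.

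\bibitem{Wyner}
A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp. 163--179, 1975.

\bibitem{BJLP}
G.~Braun, R.~Jain, T.~Lee, and S.~Pokutta, ``Information-theoretic approximations of the nonnegative rank,'' \emph{Comput. Complexity}, vol.~26, pp. 147--197, 2017.

\bibitem{KLE}
G.~R. Kumar, C.~T. Li, and A.~El~Gamal, ``Exact common information,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{YT}
L.~Yu and V.~Y.~F. Tan, ``On exact and $\infty$-R\'enyi common informations,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1810.00295.

\bibitem{Yu}
L.~Yu, ``Exact common information and exact channel synthesis for correlated discrete sources,'' arXiv:2609.24120, 2026.

\bibitem{FGLS}
F.~V. Fomin, S.~Gaspers, D.~Lokshtanov, and S.~Saurabh, ``Exact algorithms via monotone local search,'' \emph{J. ACM}, vol.~66, no.~2, 2019.

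\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp. 171--176, 1958.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\end{thebibliography}

\section{Appendix}

Theorem \ref{thm:mixture} follows from Lemmas \ref{lem:mixlower} and \ref{lem:mixupper} below.
We may assume that $d=|P|\ge2$.
Implied constants may depend on the $f_a$ and $w_a$.

The \emph{type} $Q_x$ of $x\in P^n$ is its empirical distribution, and a pair $y\le x$ has a joint type $\pi_{yx}$.
We use two standard facts \cite[Ch.~2]{CK}.
On an alphabet of size $r$ there are at most $(n+1)^r$ types.
The number of sequences of type $Q$ lies between $(n+1)^{-r}e^{nH(Q)}$ and $e^{nH(Q)}$.

The minimum defining $b(\pi)$ ranges over kernels that assign to each pair $v\le u$ a distribution on the interval $[v,u]$.
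This set of kernels does not depend on $\pi$, and $\phi$ is Lipschitz.
Hence $b$ and $\Gamma$ are continuous.
Uniformly in $y\le x$, we have
\begin{equation}
\label{eq:types}
\begin{aligned}
\log F_n(x)&=n\phi(Q_x)+O(1),\\
\log m_{F_n}(y,x)&=nb(\pi_{yx})+O(1).
\end{aligned}
\end{equation}
The first line compares $F_n$ with its largest summand.
For the second, every $z$ between $y$ and $x$ determines a kernel whose output law is $Q_z$.
Conversely, rounding any kernel gives such a $z$ with $Q_z$ within $O(1/n)$ of its output law.

\subsection{Bounding the rate of a mixture from below}

\begin{lemma}
\label{lem:mixlower}
$\liminf_n\frac1n\log\mu(F_n)\ge R$.
\end{lemma}
\begin{proof}
Fix $a$ and $Q\in C_a$.
Since the components are distinct, Gibbs' inequality gives $\phi_a(f_a)>\phi_{a'}(f_a)$ for $a'\ne a$.
Moving $Q$ slightly toward $f_a$ therefore gives it full support and makes $a$ the unique maximizing index.
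The function $Q\mapsto\min_{V\in\W(f_a)}\Gamma(Q\times V)$ is continuous, so it suffices to treat $Q$ with these two properties.

Take a decomposition $(g_y)$ of $F_n$ with $\mu(F_n)$ nonzero terms.
Let $G_n(\pi)$ be the average of $g_y(x)$ over the pairs $y\le x$ of joint type $\pi$, and put
\begin{equation*}
\Phi(\pi)=\phi(\pi_X)-H_\pi(Y|X).
\end{equation*}
Sum the identity $\sum_yg_y(x)=F_n(x)$ over all $x$ of one type.
By \eqref{eq:types} and the type estimates, every joint type satisfies
\begin{equation}
\label{eq:average}
\log G_n(\pi)\le n\Phi(\pi)+O(\log n).
\end{equation}
Moreover, among the joint types with a given $X$-marginal, one carrying the most mass satisfies $\log G_n(\pi)\ge n\Phi(\pi)-O(\log n)$.

Choose such joint types $\pi_n$ with $X$-marginals tending to $Q$.
Pass to a subsequence that attains the $\liminf$ and along which $\pi_n$ converges.
Write the limit as $\pi=Q\times V$.

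We claim that $V\in\W(f_a)$.
Certainly $V(v|u)=0$ unless $v\le u$.
Let $v\le u<u'$ with $\pi(v,u')>0$.
For $0<s<\pi(v,u')$, let $\pi^s$ be obtained from $\pi$ by moving mass $s$ from $(v,u')$ to $(v,u)$.
For large $n$, take a uniformly random pair $(y,x)$ of type $\pi_n$.
Choose uniformly $\lfloor sn\rfloor$ of the positions showing $(v,u')$, and change them to $(v,u)$.
By symmetry the new pair is uniform in its type class, and by monotonicity $g_y(x)$ has not decreased.
Applying \eqref{eq:average} to the new type and taking limits gives $\Phi(\pi)\le\Phi(\pi^s)$.

Since $\phi=\phi_a$ near $Q$, the right derivative of $\Phi(\pi^s)$ at $s=0$ is
\begin{equation*}
\log\bigl(f_a(u)V(v|u)\bigr)-\log\bigl(f_a(u')V(v|u')\bigr).
\end{equation*}
This includes the value $-\infty$ when $V(v|u)=0$, because $Q(u)>0$.
The derivative must be nonnegative.
So $u\mapsto f_a(u)V(v|u)$ is a term rooted at $v$, which proves the claim.

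Finally, in a uniformly random pair of type $\pi_n$, the sequence $y$ is uniform in its own type class.
At most $\mu(F_n)$ sequences have $g_y\ne0$, and always $g_y(x)\le m_{F_n}(y,x)$.
Therefore
\begin{equation*}
\begin{aligned}
\log G_n(\pi_n)\le{}&\log\mu(F_n)-nH_{\pi_n}(Y)\\
&+nb(\pi_n)+O(\log n).
\end{aligned}
\end{equation*}
By the choice of $\pi_n$, the $\liminf$ is at least
\begin{equation*}
\Phi(\pi)+H_\pi(Y)-b(\pi)=\Gamma(Q\times V).\qedhere
\end{equation*}
\end{proof}

\subsection{Attaining the rate}

The best channel may now depend on the type of $x$.
We construct a family near each type, and join these families with a slowly varying partition of unity.

\begin{lemma}
\label{lem:mixupper}
$\limsup_n\frac1n\log\mu(F_n)\le R$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and a component $a$.
For $Q\in C_a$, choose $V\in\W(f_a)$ with $\Gamma(Q\times V)\le R$.
The terms $g_y(x)=w_a\prod_if_a(x_i)V(y_i|x_i)$ sum to $w_af_a^{\otimes n}$.
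Truncate them to the terms
\begin{equation*}
h^Q_y(x)=\min\bigl\{g_y(x),\,e^{n(R+\epsilon-H(Q_y))}m_{F_n}(y,x)\bigr\}.
\end{equation*}
The type estimates give $\|h^Q\|_{F_n}\le(n+1)^de^{n(R+\epsilon)}$.

When $g_y(x)>0$, the logarithm of the ratio of the first entry of the minimum to the second is $n(\Psi(\pi_{yx})-R-\epsilon)+O(1)$, where
\begin{equation*}
\Psi(\pi)=\E_\pi\log\bigl(f_a(X)V(Y|X)\bigr)+H_\pi(Y)-b(\pi).
\end{equation*}
This function is continuous on the laws supported where $V>0$, and $\Psi(Q\times V)=\Gamma(Q\times V)\le R$.
Draw $y_i\sim V(\cdot|x_i)$ independently.
By Chebyshev's inequality, $\pi_{yx}-Q_x\times V$ tends to zero in probability, uniformly in $x$.
So there is $\eta_Q>0$ such that
\begin{equation}
\label{eq:local}
\sum_yh^Q_y(x)=(1-o(1))\,w_af_a^{\otimes n}(x)
\end{equation}
uniformly for $\|Q_x-Q\|_1\le3\eta_Q$.
For every $x$, the left side is at most $w_af_a^{\otimes n}(x)$.

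Cover the compact set $C_a$ by finitely many open $\ell^1$ balls with centers $Q_j\in C_a$ and radii $\eta_j=\eta_{Q_j}$.
Let $\eta=\min_j\eta_j$, and define
\begin{equation*}
D_j(x)=\|Q_x-Q_j\|_1-\eta_j,\qquad A_j=\frac{e^{-\epsilon nD_j}}{\sum_{j'}e^{-\epsilon nD_{j'}}}.
\end{equation*}
Changing one coordinate changes each $nD_j$ by at most $2$, so $A_j$ is $4\epsilon$-slow.
Make each family $h^{Q_j}$ $4\epsilon$-steep by Lemma \ref{lem:steep}, and multiply it by $A_j\le1$.
By Lemma \ref{lem:slow}, the union over $j$ is a family of terms.
Its weight is $O(n^d)e^{n(R+\epsilon+4\epsilon d^2)}$, with a constant depending on $\epsilon$, and its sum is
\begin{equation*}
S_a(x)=\sum_jA_j(x)\sum_yh^{Q_j}_y(x)\le w_af_a^{\otimes n}(x).
\end{equation*}

We claim that $w_af_a^{\otimes n}-S_a=o(F_n)$ uniformly.
Suppose first that $Q_x$ is within distance $\eta$ of $C_a$.
Then some $D_j(x)\le\eta$.
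Every $j$ with $\|Q_x-Q_j\|_1>3\eta_j$ has $D_j(x)>2\eta$, and hence $A_j(x)\le e^{-\epsilon n\eta}$.
Equation \eqref{eq:local} applies to all other $j$, which gives the claim at such $x$.
For the remaining $x$, compactness bounds $\phi(Q_x)-\phi_a(Q_x)$ below by a positive constant.
There $w_af_a^{\otimes n}(x)$ is itself $o(F_n(x))$.

The union of these families over $a$ therefore sums to $ZF_n$, where $Z\to1$ uniformly.
For large $n$, the function $Z$ is $\epsilon$-slow and at least $1/2$.
Corollary \ref{cor:repair} and Theorem \ref{thm:round} give
\begin{equation*}
\limsup_n\tfrac1n\log\mu(F_n)\le R+\epsilon+5\epsilon d^2.
\end{equation*}
Letting $\epsilon\to0$ proves the lemma, and with it Theorem \ref{thm:mixture}.
\end{proof}

\end{document}
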